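\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem*{remark}{Remark}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\lab}{lab}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\E}{\mathbb E}
\newcommand{\G}{\mathbb G}
\newcommand{\one}{\mathbf 1}
\newcommand{\vx}{\mathbf x}
\newcommand{\vv}{\mathbf v}
\newcommand{\vw}{\mathbf w}
\newcommand{\ve}{\mathbf e}
\newcommand{\T}{^\intercal}

\title{The A-Criterion Is the Threshold for Compact Second-Order Cone Formulations of Optimal Experiment Design}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Optimal Experiment Design Problem is often solved by passing an epigraph formulation to a mixed-integer linear or conic solver. Second-order cone formulations of polynomial size are known for the A- and D-criteria. We determine how far this approach extends within Kiefer's family $(\Tr X^{-p})^{1/p}$. For $-1<p\le 1$, the criterion can be approximated within $1+\epsilon$ by a second-order cone formulation of size polynomial in the number of experiments and in $\log(1/\epsilon)$. For every $p>1$, including the E-criterion, even a constant-factor approximation needs size $2^{m^{\Omega(1)}}$ on some instances with $m$ experiments. The bound is unconditional, and it also covers exponential cones, power cones and small semidefinite blocks. With $k$ parameters of interest, the best factor attainable in polynomial size is $k^{(1-1/p)/2\pm o(1)}$. If experiments may be repeated, the lower bound holds even for formulations that are only required to be correct at integer designs.
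\end{abstract}

\section{Introduction}

In the \emph{Optimal Experiment Design Problem (OEDP)}, the rows $\vv_1,\dots,\vv_m\in\R^n$ of a matrix $A$ of full column rank describe the available experiments. A run of experiment $i$ returns $\langle \vv_i,\boldsymbol\theta\rangle$ plus noise, and a design $\vx\in\Z_{\ge0}^m$ states how often each experiment is run. Given a budget of $N$ runs, one minimizes a criterion of the information matrix $X(\vx)=A\T\diag(\vx)A$. The standard choices are Kiefer's criteria
\[
\left(\Tr X(\vx)^{-p}\right)^{1/p}.
\]
They include the A-criterion ($p=1$), the E-criterion ($p=\infty$) and, after normalization, the D-criterion ($p\to0$).

Hendrych et al.\ (2023) compare two ways of solving this convex integer problem. The first keeps the polytope of designs and runs branch-and-bound with Frank-Wolfe relaxations. The second moves the criterion into the constraints, through linear cuts or cones. They find the first approach faster and attribute this to its avoidance of the epigraph. Besides the A- and D-criteria, they test $p\in\{0.25,0.5,0.75,1.5,2\}$ under the name \emph{Generalized-Trace-Inverse (GTI)} criterion. For these values, their comparison contains no second-order cone model.

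This leaves open whether the weakness of epigraph models is inherent, or whether a better extended formulation would remove it. We show that the answer depends on $p$ and changes exactly at the A-criterion. Section~\ref{sec:problem} defines the criteria and the formulations. Section~\ref{sec:upper} constructs compact formulations, and Section~\ref{sec:lower} proves the matching lower bound.

\subsection{Related work}

Second-order cone programs for optimal design were introduced by Sagnol (2011). Sagnol and Harman (2015) showed that the A-, D-, G- and I-criteria have compact second-order cone representations as functions of the design, which gives mixed-integer models for exact designs. Harman and Rosa (2025) give mixed-integer linear models for several criteria on binary designs. For other rational $p$, the known representations use large semidefinite blocks (Sagnol, 2013) or spectral cones (Coey et al., 2023). Hendrych et al.\ (2026) treat the E-criterion by smoothing and compare with mixed-integer semidefinite programming. Hardness results such as that of Bansal and Xu (2026) concern the search for an optimal design. They do not bound the size of a description of the criterion, which is easy to evaluate.

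Second-order cones have compact polyhedral approximations (Ben-Tal and Nemirovski, 2001), whereas spectrahedra in general do not (Braun et al., 2015). The semidefinite cone has no second-order cone representation (Fawzi, 2019), and it is hard to approximate by polyhedra or small semidefinite blocks (Fawzi, 2021; Song and Parrilo, 2021). These results do not decide which criteria are hard. The matrix $X(\vx)$ ranges only over a cone with $m$ generators, and the A- and D-criteria show that this can make semidefinite constraints unnecessary. We know of no earlier superpolynomial size bound for a criterion with finite $p$.

Our lower bound uses nonnegative rank (Yannakakis, 1991; Gouveia et al., 2013). It follows the strategy of lifting Sherali--Adams solutions, due to Chan et al.\ (2016) and Kothari et al.\ (2017). Their theorems do not apply directly, because our matrix depends on two inputs that are not hidden by a gadget. Further borrowed ideas are credited where they are used.

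\subsection{Contribution}

\paragraph{Compact formulations up to the A-criterion.} For $-1<p\le1$, we obtain second-order cone formulations of accuracy $1+\epsilon$ whose size does not depend on the conditioning of $A$ (Theorem~\ref{th:easy}). This step combines known tools.

\paragraph{No compact formulations beyond it.} Our main result is that for every $p>1$, all formulations built from low-dimensional convex constraints need size $2^{m^{\Omega(1)}}$ in the worst case (Theorem~\ref{th:lower}). With repeated experiments, this excludes every compact model of this kind in which the design variables are the only integer variables, however weak its relaxation.

\paragraph{The exact exponent.} For $k$ parameters of interest, the lower bound excludes the factor $k^{(1-1/p)/2-\eta}$ for every $\eta>0$. We give a compact formulation with factor $O_p(k^{(1-1/p)/2})$ (Theorem~\ref{th:upper}).

\subsection{Notation}

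We write $[m]=\{1,\dots,m\}$, $\ve_l$ for a unit vector, $\preccurlyeq$ for the Loewner order and $\|\cdot\|_F$ for the Frobenius norm. Constants in $O_p(\cdot)$ may depend on $p$. The quotient $\|\vw\|^2/0$ is $0$ if $\vw=0$ and $\infty$ otherwise. The \emph{nonnegative rank} of a matrix is the least number of nonnegative rank-one matrices that sum to it. A \emph{$d$-cylinder} is a set of assignments obtained by fixing the values of at most $d$ variables.

\section{The design problem and its formulations}\label{sec:problem}

\subsection{Kiefer's criteria}

Let $K\in\R^{n\times k}$ have full column rank, and let $K\T\boldsymbol\theta$ be the parameters of interest. Their information matrix $C(\vx)$ is defined for $\vx\ge0$ by
\begin{equation}\label{eq:C}
\mathbf z\T C(\vx)\mathbf z=\min\{\boldsymbol\theta\T X(\vx)\boldsymbol\theta \mid K\T\boldsymbol\theta=\mathbf z\},
\end{equation}
see Pukelsheim (2006, Chapter~3). For $K=I$ it equals $X(\vx)$. Let $\sigma_1\ge\dots\ge\sigma_k$ be the reciprocals of the eigenvalues of $C(\vx)$, possibly infinite. For $p>-1$, $p\ne0$, we set
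\[
\psi_p(\vx)=\Big(\sum_j\sigma_j^p\Big)^{1/p},\qquad\text{and}\qquad \psi_0(\vx)=\Big(\prod_j\sigma_j\Big)^{1/k},\qquad \psi_\infty(\vx)=\sigma_1 .
\]
These functions are nonincreasing in $\vx$ and homogeneous of degree $-1$. The OEDP minimizes $\psi_p$ over the integer points of
\[
\mathcal P(N,u)=\Big\{\vx\in[0,u]^m \,\Big|\, \sum_i x_i=N\Big\}.
\]
Upper bounds on $\psi_p$ come from unbiased estimators, and lower bounds come from linear functions of $\vx$.

\begin{lemma}[Gauss--Markov; Pukelsheim, 2006, Chapters~1 and~3]\label{lm:GM}
Let $W\in\R^{m\times k}$ have rows $\vw_i$, with $A\T W=K$ and $\vw_i=0$ whenever $x_i=0$. Then $C(\vx)\succ0$ and $C(\vx)^{-1}\preccurlyeq\sum_{i:x_i>0}\vw_i\vw_i\T/x_i$. If $C(\vx)\succ0$, equality holds for some such $W$.
\end{lemma}

For $\Theta\in\R^{n\times r}$, define the \emph{energy} $E_\Theta(\vx)=\sum_i x_i\|\Theta\T\vv_i\|^2=\Tr(\Theta\T X(\vx)\Theta)$.

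\begin{lemma}\label{lm:energy}
If $Z=K\T\Theta$ satisfies $Z\T Z\succcurlyeq cI_r$ with $c>0$, then $\psi_p(\vx)\ge c\,r^{1+1/p}/E_\Theta(\vx)$ for all $p\in[1,\infty]$.
\end{lemma}
\begin{proof}
We have $ZZ\T\succcurlyeq c\Pi$ for an orthogonal projector $\Pi$ of rank $r$. By \eqref{eq:C}, $E_\Theta(\vx)\ge\Tr(Z\T C(\vx)Z)\ge c\sum_{j\le r}1/\sigma_j$. The claim follows since the $p$-mean of $\sigma_1,\dots,\sigma_r$ is at least their harmonic mean.
\end{proof}

\subsection{Formulations}

\begin{definition}[Formulation]
A \emph{formulation of size $R$ and width $D$} of a set $Q\subseteq\R^m$ is a description
\[
Q=\{\vx\mid \exists\,\mathbf y:\ (\vx,\mathbf y)\in\mathcal L,\ \ L_t(\vx,\mathbf y)\in\mathcal C_t\ \ \forall t\in[R]\},
\]
where $\mathcal L$ is an affine subspace, the $L_t$ are affine maps into $\R^D$, and the $\mathcal C_t\subseteq\R^D$ are arbitrary convex sets.
\end{definition}

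The number of auxiliary variables and the coefficients are unrestricted. Linear programs have width $1$, and exponential and power cones have width $3$. A second-order cone of dimension $s$ splits into $O(s)$ cones of dimension $3$, and we always count it in this way. A semidefinite block of order $s$ has width $s(s+1)/2$.

\begin{definition}[Approximation]
A set $Q\subseteq\R^m_{\ge0}$ is a \emph{$\rho$-approximation} of $\psi_p$ if $\{\psi_p\le1\}\subseteq Q\subseteq\{\psi_p\le\rho\}$.
\end{definition}

By homogeneity, maximizing $t$ over integer designs $\vx\in tQ$ solves the OEDP within the factor $\rho$. In a conic formulation, $\vx\in tQ$ is expressed by multiplying the constant terms by $t$. Conversely, fixing the epigraph variable in a model of $\psi_p$, $\psi_p^p$ or $\log\psi_p$ gives a formulation of a sublevel set. Lower bounds for sublevel sets therefore apply to all of these models.

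\section{Compact formulations and approximation guarantees}\label{sec:upper}

\subsection{Criteria up to the A-criterion}

We reduce to the A-criterion by quadrature, as Fawzi et al.\ (2019) did for semidefinite approximations of matrix functions.

\begin{theorem}\label{th:easy}
For $-1<p\le1$ and $0<\epsilon<1/2$, the criterion $\psi_p$ has a $(1+\epsilon)$-approximation with a second-order cone formulation of size $O_p(mk\log^2(k/\epsilon))$.
\end{theorem}
\begin{proof}
For $p\in\{0,1\}$, Sagnol and Harman (2015, Table~1) give exact formulations of size $O(mk)$.

By \eqref{eq:C}, adding the columns of $K$ as experiments of weight $s>0$ replaces $C(\vx)$ by $C(\vx)+sI$. By Lemma~\ref{lm:GM}, $\Tr(C(\vx)+sI)^{-1}\le t$ thus holds if and only if there are $W,W'$ with
\begin{equation}\label{eq:resolvent}
A\T W+KW'=K,\qquad \sum_i\|\vw_i\|^2/x_i+\|W'\|_F^2/s\le t .
\end{equation}
This system has size $O(mk)$. Let $a=|p|\in(0,1)$ and $\delta=c_p\epsilon/k$ for a small constant $c_p>0$. Lemma~\ref{lm:quad} in Appendix~\ref{app:add} gives a function $\varphi(\lambda)=\sum_jc_j/(\lambda+s_j)$ with $c_j,s_j>0$ and $O_p(\log^2(1/\delta))$ terms that is within $\delta$ of $\lambda^{-a}$ on $[1/2,\infty)$.

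For $p=a$, let $Q=\{\vx\mid\Tr\varphi(C(\vx))\le1+k\delta\}$. If $\psi_p(\vx)\le1$, all eigenvalues of $C(\vx)$ are at least $1$, so $\vx\in Q$. If $\vx\in Q$, they are at least $1/2$, because $\varphi$ is positive and decreasing and $\varphi(1/2)\ge2^a-\delta>1+k\delta$. Hence $\Tr C(\vx)^{-p}\le1+2k\delta$.

For $p=-a$, the function
\[
\tilde\varphi(\lambda)=\varphi(1/\lambda)=\sum_j\Big(\frac{c_j}{s_j}-\frac{c_j/s_j^2}{\lambda+1/s_j}\Big)
\]
is nonnegative, increasing and within $\delta$ of $\lambda^a$ on $[0,1]$. Let $Q=\{\vx\mid\Tr\tilde\varphi(C(\vx))\ge1-k\delta\}$. If $C(\vx)$ has an eigenvalue of at least $1$, then both $\vx\in Q$ and $\psi_p(\vx)\le1$. Otherwise, $\Tr\tilde\varphi(C(\vx))$ is within $k\delta$ of $\psi_p(\vx)^{-a}$.

In both cases, $Q$ is a $(1+\epsilon)$-approximation, and it needs one copy of \eqref{eq:resolvent} for each term.
\end{proof}

\subsection{Criteria beyond the A-criterion}

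\begin{theorem}\label{th:upper}
For $1<p\le\infty$, the criterion $\psi_p$ has an $O_p(k^{(1-1/p)/2})$-approximation with a second-order cone formulation of size $O(m^2\sqrt k)$.
\end{theorem}

We control the large $\sigma_j$ by their sum and the small ones by diagonal dominance. A symmetric matrix is \emph{scaled diagonally dominant (SDD)} if it is a sum of positive semidefinite matrices supported on principal submatrices of order at most two. This is a second-order cone condition of size $O(m^2)$, see Ahmadi and Majumdar (2019). For $\alpha,\beta\ge0$, let $Q(\alpha,\beta)$ consist of the $\vx\ge0$ for which there are a matrix $W$ and symmetric matrices $\Pi,G$ with
\[
A\T W=K\Pi,\quad A\T GA=K(I-\Pi)K\T,\quad \sum_i\frac{\|\vw_i\|^2}{x_i}\le\alpha,\quad \beta\diag(\vx)-G\text{ is SDD}.
\]

\begin{lemma}\label{lm:split}
\emph{(i)} If $\vx\in Q(\alpha,\beta)$, then $\sigma_r\le\max\{4\alpha/r,2\beta\}$ for all $r\in[k]$.

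\emph{(ii)} If $\sum_{\sigma_j>h}\sigma_j\le\alpha$ and $\sum_{\sigma_j\le h}\sigma_j^2\le\beta^2$ for some $h\in[0,\infty]$, then $\vx\in Q(\alpha,\beta)$.
\end{lemma}
\begin{proof}
(i) Let the columns of $Z$ be orthonormal eigenvectors for the $r$ smallest eigenvalues of $C(\vx)$. By \eqref{eq:C}, there is $\Theta$ with $K\T\Theta=Z$ and $E:=E_\Theta(\vx)\le r/\sigma_r$. By Cauchy--Schwarz,
\[
r=\Tr Z\T\Pi Z+\Tr Z\T(I-\Pi)Z=\sum_i\langle\Theta\T\vv_i,Z\T\vw_i\rangle+\Tr(A\Theta)\T G(A\Theta)\le\sqrt{\alpha E}+\beta E .
\]
One of the last two terms is at least $r/2$, which gives the claim.

(ii) Let $W_0$ attain equality in Lemma~\ref{lm:GM}, and let $\Pi$ be the spectral projector of $C(\vx)^{-1}$ for the eigenvalues above $h$. Put $W=W_0\Pi$ and $G=W_0(I-\Pi)W_0\T$. The first three conditions hold. On the support of $\vx$, let $G'_{ij}=G_{ij}/\sqrt{x_ix_j}$. The nonzero eigenvalues of $G'$ are the $\sigma_j\le h$, so $\|G'\|_F\le\beta$. The entrywise absolute value $|G'|$ therefore has spectral radius at most $\beta$. Perron--Frobenius, applied to its irreducible blocks, gives a positive vector $\mathbf a$ with $|G'|\mathbf a\le\beta\mathbf a$. Then $\beta I-G'$ is a nonnegative diagonal matrix plus the positive semidefinite blocks
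\[
\begin{pmatrix}|G'_{ij}|a_j/a_i&-G'_{ij}\\-G'_{ij}&|G'_{ij}|a_i/a_j\end{pmatrix},\qquad i<j.
\]
Diagonal scaling shows that $\beta\diag(\vx)-G$ is SDD.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:upper}]
Let $Q$ be the intersection of $Q(k^{1-1/p},0)$ with
\[
Q(0,k^{1/2-1/p})\quad\text{if }p\ge2,\qquad\qquad\bigcap_{r\le\sqrt k}Q(r^{2-2/p},r^{1-2/p})\quad\text{if }p<2.
\]
Suppose that $\psi_p(\vx)\le1$. H\"older's inequality and Lemma~\ref{lm:split}(ii), with $h=0$ and $h=\infty$, handle the first two sets. For $p<2$, take $h=r^{-2/p}$ and use $\sum_{\sigma_j>h}\sigma_j\le h^{1-p}$ and $\sum_{\sigma_j\le h}\sigma_j^2\le h^{2-p}$. Thus $\vx\in Q$.

Conversely, let $\vx\in Q$. Lemma~\ref{lm:split}(i) gives $\sigma_r\le4k^{1-1/p}/r$, which we use for $r>\sqrt k$. For $r\le\sqrt k$, it gives $\sigma_r\le2k^{1/2-1/p}$ if $p\ge2$, and $\sigma_r\le4r^{1-2/p}$ if $p<2$. This settles $p=\infty$. For finite $p$, each of the two ranges contributes $O_p(k^{(p-1)/2})$ to $\sum_r\sigma_r^p$.
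\end{proof}

\section{Lower bounds beyond the A-criterion}\label{sec:lower}

Let $K_0\in\R^{n\times k}$ select the first $k$ parameters.

\begin{theorem}\label{th:lower}
There is an absolute constant $c_0$ with the following property. For every $\eta\in(0,1/2)$ and every sufficiently large power of four $k$, there are a matrix $A\in\Z^{m\times n}$ and integers $N,u$, where $m,n,N,u$ and all $|A_{ij}|$ are at most $k^{c_0}$. For each $p\in(1,\infty]$ there is a number $\tau>0$ such that the following holds, both for $K=K_0$ and for $K=I_n$. Put $\rho=k^{(1-1/p)/2-\eta}$, and let $Q\subseteq\R^m$ have a formulation of size at most $2^{k^{\eta/25}}$ and width at most $k^{\eta/25}$.
\begin{enumerate}
\item[(a)] If $Q$ contains every integer point of $\mathcal P(N,1)$ with $\psi_p\le\tau$, then $Q$ contains a point of $\mathcal P(N,1)$ with $\psi_p>\rho\tau$.
\item[(b)] Let $\tau'=2\tau/u$. If $Q$ contains every integer point of $\mathcal P(uN,u)$ with $\psi_p\le\tau'$, then $Q$ contains an \emph{integer} point $\vx$ of $\mathcal P(uN,u)$ with $X(\vx)\succ0$ and $\psi_p(\vx)>\rho\tau'$.
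\end{enumerate}
\end{theorem}

We first outline the proof. Each good design encodes a linear estimator, given by a sign matrix $U$. Each valid inequality is an energy bound for $r=\sqrt k$ directions, given by a sign matrix $Z$. In our normalization, with $M$ main measurements, the energy is at least of order $Mr/d^{10}$, where $d$ is a small power of $k$. We construct a signed measure under which it is at most $2M$. This measure is almost nonnegative on every test that multiplies a function of $Z$, a function of $U$ and a function of $d$ further variables. A lifting argument shows that small formulations can only perform such tests.

Throughout, $k$ is large, $d$ is the largest power of two not exceeding $k^{\eta/11}$, and
\[
r=\sqrt k,\qquad \gamma=rd^5,\qquad M=k^{14},\qquad N_0=k^{11}.
\]
Note that $d\le k^{1/22}$ and that $\gamma$ divides $M$. Define
\begin{align*}
\mathcal Z&=\{Z\in\{\pm1\}^{k\times r}\mid Z\T Z\succcurlyeq\tfrac k2I\},\\
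\mathcal U&=\{U\in\{\pm1\}^{M\times k}\mid |(U\T U-MI)_{jj'}|\le\sqrt{Mk}\ \ \forall j,j'\}.
\end{align*}
Each set contains at least half of all sign matrices of its shape. For $\mathcal U$ this follows from Hoeffding's inequality. For $\mathcal Z$, the least singular value of a random sign matrix is at least $\sqrt k-O(\sqrt r)$ with probability at least $1/2$ (Vershynin, 2012, Theorem~5.39).

\subsection{A linear system for the estimator}

For $U\in\mathcal U$, we define a homogeneous linear system. Its \emph{visible} variables are $z_j$ and $z_{jl}$ for $j\in[k]$, $l\in[r]$. All other variables are \emph{hidden}. They are $y_{il}$ for $i\in[M]$, the \emph{slacks} $\xi^+_{jla},\xi^-_{jla}$ for $a\in[5M]$, and the wires introduced below. We put $y_{i0}=0$ and abbreviate $y_i=y_{ir}$. Each pair $(j,l)$ has a list of $n_0=11M+M/\gamma$ \emph{terms}:
\[
U_{ij}(y_{il}-y_{i,l-1})\ \ (i\in[M]),\qquad -z_{jl}\ \ (M/\gamma\text{ times}),\qquad \xi^+_{jla}\text{ and }-\xi^-_{jla}\ \ (a\in[5M]).
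\]

A separate network for each $(j,l)$ forces these terms to sum to zero. It has $2n_0$ lines, each of which starts with a variable called its input wire. A \emph{gate} on two lines ends their current wires and creates two new ones. A \emph{block} has one gate for each pair of lines, in lexicographic order. By selection sort, any permutation of the lines can be obtained by letting each gate of a block either pass or swap its inputs. We fix one such setting for each permutation. The network consists of $d+1$ blocks in series.

The equations are as follows.
\begin{enumerate}
\item The input wires of lines $2a-1$ and $2a$ sum to twice the $a$-th term.
\item The two new wires of a gate have the same sum as its two old wires.
\item The last wires of lines $2a-1$ and $2a$ sum to zero.
\item $z_j=\sum_lz_{jl}$ for each $j$.
\end{enumerate}
We write them as $\ell_e=0$. Each equation contains at most four hidden variables, depends on at most one entry of $U$, and belongs to one index $j$. Let $V$ be the set of hidden variables, and let $\nu=k^{O(1)}$ bound the number of variables and of equations.

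The sum of the terms of a network is a combination of its forms $\ell_e$ with coefficients $\pm1/2$. Summing over $l$ gives the identity of linear forms
\begin{equation}\label{eq:estimator}
z_j=\frac\gamma M\Big(\sum_iU_{ij}y_i+\sum_{l,a}(\xi^+_{jla}-\xi^-_{jla})\Big)+\sum_{e\text{ belongs to }j}c_e\ell_e,\qquad|c_e|\le1.
\end{equation}

We will assign vectors in $\R^r$ to the variables. Given $Z$, the visible variables take the values $z_{jl}=Z_{jl}\ve_l$ and $z_j=\sum_lZ_{jl}\ve_l$. For an assignment $\omega:V\to\{0,\pm\ve_1,\dots,\pm\ve_r\}$, let
\begin{equation}\label{eq:calE}
\mathcal E_{Z,U}(\omega)=\sum_i\|y_i\|^2+\sum_{\text{slacks }\xi}\|r\xi\|^2+\sum_e\|M\nu\,\ell_e\|^2 .
\end{equation}

\subsection{A signed measure of small energy}

\begin{proposition}\label{pr:pseudo}
There are signed measures $P_{Z,U}$ of total mass one on the assignments, for $(Z,U)\in\mathcal Z\times\mathcal U$, such that
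\begin{enumerate}
\item[(P1)] $\int\mathcal E_{Z,U}\,dP_{Z,U}\le2M$;
\item[(P2)] $|P_{Z,U}(\Gamma)|\le(2rk)^d$ for every $d$-cylinder $\Gamma$;
\item[(P3)] $\E[f(Z)g(U)P_{Z,U}(\Gamma)]\ge-4(2r)^d2^{-d^2}$ for every $d$-cylinder $\Gamma$ and all $f,g$ with values in $[0,1]$, where $(Z,U)$ is uniform on $\mathcal Z\times\mathcal U$.
\end{enumerate}
\end{proposition}

We use a standard consequence of hypercontractivity (O'Donnell, 2014, Section~9.5). If $f$ maps a Boolean cube to $[-1,1]$ and $t\ge2$, its Fourier coefficients satisfy
\begin{equation}\label{eq:level}
\sum_{|S|\le s}\hat f(S)^2\le t^s\,(\E|f|)^{2-2/t}.
\end{equation}
The entries of $UZ$ typically have size $r$. The next lemma shows that product tests detect much less than this. It is in the spirit of the rectangle bound of Klartag and Regev (2011).

\begin{lemma}\label{lm:moment}
Let $J\subseteq[M]$ with $|J|\le d$. Give each $i\in J$ a label $l_i\in[r]$, and let $\lab(J)$ be the number of distinct labels. For independent uniform sign matrices $Z,U$ and functions $f,g$ with values in $[-1,1]$,
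\[
\Big|\E\,f(Z)g(U)\prod_{i\in J}(UZ)_{il_i}\Big|\le d^{5|J|/2}\,r^{|J|-\lab(J)}\,(\E|f|\,\E|g|)^{1-1/d^2}.
\]
\end{lemma}
\begin{proof}
The expectation equals $\sum_{\mathbf j\in[k]^J}\hat g(\{(i,j_i)\mid i\in J\})\,\hat f(S(\mathbf j))$, where $S(\mathbf j)$ is the set of pairs that occur an odd number of times among the $(j_i,l_i)$. The arguments of $\hat g$ are distinct.

We count the tuples $\mathbf j$ with a given $S(\mathbf j)$. Suppose that label $l$ is used $s_l\ge1$ times and occurs in $s_l'$ pairs of $S(\mathbf j)$. At most $(s_l-s_l')/2$ further values of $j$ occur with this label. They can be listed in at most $k^{\lfloor s_l/2\rfloor}\le k^{s_l-1}$ ways. Each $j_i$ then has at most $d$ possible values. The count is therefore at most $d^{|J|}k^{|J|-\lab(J)}$. Apply Cauchy--Schwarz, and then \eqref{eq:level} with $t=d^2$ to both $f$ and $g$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{pr:pseudo}]
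\emph{Step 1: The measure.} Let $\mu=UZ/\gamma$, so that $|\mu_{il}|\le r$. Draw $\lambda$ from the Dirichlet distribution on $r$ coordinates with all parameters equal to $1/r$. Given $\lambda$, let the $y_i$ be independent, with signed law
\[
y_i=\pm\ve_l\quad\text{with weight}\quad(\lambda_l\pm\mu_{il})/2 .
\]
This law has mass one and total variation at most $2k$. The $l$-th coordinate $Y_{il}$ of $y_i$ has integral $\mu_{il}$. Put $y_{il}=\sum_{l'\le l}Y_{il'}\ve_{l'}$, and define the integers
\[
\Delta_{jl}=\frac M\gamma Z_{jl}-\sum_iU_{ij}Y_{il}\in[-2M,2M].
\]

The slacks absorb $\Delta_{jl}$. We extrapolate their number, as in the knapsack solution of Grigoriev (2001). Let $b_0,\dots,b_d$ be the Lagrange weights with $\sum_hb_h\varphi(2M+h)=\varphi(N_0)$ for all polynomials $\varphi$ of degree at most $d$. Independently for each $(j,l)$, choose $h$ with weight $b_h$. Give the value $\ve_l$ to a uniformly random set of $2M+h$ slacks $\xi^-_{jla}$, and independently to a uniformly random set of $2M+h+\Delta_{jl}$ slacks $\xi^+_{jla}$. The other slacks are zero.

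The terms of $(j,l)$ now lie in $\{0,\pm\ve_l\}$ and sum to zero. A term $\pm\ve_l$ gives this value to both of its input wires, and a zero term gives them $(\ve_l,-\ve_l)$. Exactly half of the input wires then carry $\ve_l$. Choose one permutation for each block, uniformly among the tuples whose composition sends the input to $(\ve_l,-\ve_l,\ve_l,-\ve_l,\dots)$. Route the values accordingly, independently in each network. This defines $P_{Z,U}$, and all equations hold on its support.

The integral of $\Delta$ is $\bar\Delta=(MI-U\T U)Z/\gamma$. Since $U\in\mathcal U$, we have $|\bar\Delta_{jl}|\le k\sqrt M\le N_0$. The number of nonzero slacks of $(j,l)$ has integral $2N_0+\bar\Delta_{jl}\le3N_0$. The energy thus has integral at most $M+3k^2rN_0\le2M$, which is (P1).

\emph{Step 2: Removing the networks.} Call the $y_i$ and the slacks \emph{sources}. Fix a $d$-cylinder $\Gamma$. As in the construction of private circuits (Ishai et al., 2003), each network has a block none of whose new wires is fixed by $\Gamma$. Whatever the permutations of the other $d$ blocks are, exactly $(n_0!)^2$ permutations of this block complete them. The other permutations are therefore uniform and independent of the input. Condition on them in all networks.

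A wire before the untouched block now equals a known input wire, and a wire after it is constant. Each variable fixed by $\Gamma$ is thus a constant, a function of $Z$, or a function of $U$ and one source. Sum over the values of the at most $d$ sources involved. This writes $P_{Z,U}(\Gamma)$ as an average, with weights independent of $(Z,U)$, of sums of at most $(2r)^d$ expressions
\[
f_0(Z)\,g_0(U)\,P_{Z,U}(\Gamma').
\]
Here $f_0,g_0$ take values in $\{0,1\}$, and $\Gamma'$ is a $d$-cylinder on the sources. Extend $f$ and $g$ by zero to all sign matrices. Since $\mathcal Z\times\mathcal U$ has probability at least $1/4$, it remains to prove
\begin{equation}\label{eq:source}
|P_{Z,U}(\Gamma')|\le k^d,\qquad \E[f(Z)g(U)P_{Z,U}(\Gamma')]\ge-2^{-d^2},
\end{equation}
where the expectation is now over all sign matrices.

\emph{Step 3: Removing the slacks.} We may assume that $\Gamma'$ prescribes only values that the sources can take. Let it fix $y_i=\epsilon_i\ve_{l_i}$ for $i\in I$, together with some slacks. A uniform $s$-subset of $[5M]$ contains $a_1$ given elements and avoids $a_0$ others with probability $(s)_{a_1}(5M-s)_{a_0}/(5M)_{a_0+a_1}$, in terms of falling factorials. Given all $y_i$, the probability of the slack conditions of $(j,l)$ is therefore a polynomial of degree at most $d$ in $2M+h$. The Lagrange weights evaluate it at $N_0$. The slack conditions thus have weight
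\[
\beta\prod_{a=1}^{d'}(1+c_a\Delta_{j_al'_a}),\qquad 0\le\beta\le1,\quad d'\le d,\quad|c_a|\le2/N_0,
\]
where $\beta$, the $c_a$ and the indices depend only on $\Gamma'$. Let $F(Z,U,\lambda)$ be the integral of the product over the $y_i$ with $i\notin I$. Then
\begin{equation}\label{eq:formula}
P_{Z,U}(\Gamma')=2^{-|I|}\beta\;\E_\lambda\Big[F\prod_{i\in I}(\lambda_{l_i}+\epsilon_i\mu_{il_i})\Big].
\end{equation}
The function $F$ is defined for every sign matrix $Z$. We claim that its Fourier expansion in $Z$ satisfies
\begin{equation}\label{eq:F}
F=1+\sum_S\chi_S(Z)F_S(U,\lambda),\qquad\sum_S\ \sup_{U\in\mathcal U,\,\lambda}|F_S|\le\frac14 .
\end{equation}

To see this, write $\Delta_{jl}=\bar\Delta_{jl}-\sum_iU_{ij}(Y_{il}-\mu_{il})$. The term $\bar\Delta_{jl}$ and the rows in $I$ contribute at most $2k\sqrt M$ in absolute value. Now expand a product of $s\le d$ of the remaining sums. A term in which some row occurs exactly once has integral zero. There are at most $(s\sqrt M)^s$ other terms. Each involves at most $s/2$ rows, so its integral is at most $(2r)^s(2k)^{s/2}\le(3k)^s$ in absolute value.

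The integral of a product of $s$ entries of $\Delta$ is therefore bounded by $(5dk\sqrt M)^s$, for every sign matrix $Z$. It is a polynomial of degree at most $s$ in $Z$, because the law of each row is affine in $Z$. So it has at most $k^{2s}$ nonzero Fourier coefficients, each obeying the same bound. The sum in \eqref{eq:F} is thus at most
\[
(1+10dk^3\sqrt M/N_0)^d-1=(1+10d/k)^d-1\le\tfrac14.
\]
This proves \eqref{eq:F}. The first bound in \eqref{eq:source} follows from \eqref{eq:formula} and $|F|\le5/4$.

\emph{Step 4: Positivity.} For $I'\subseteq I$, let $\pi(I')=\E_\lambda\prod_{i\in I'}\lambda_{l_i}$. Suppose that $I'$ contains $s$ rows with label $l$. By the formula for Dirichlet moments, adding another such row multiplies $\pi(I')$ by $(s+1/r)/(|I'|+1)$. This factor is at least $1/d$ if $s\ge1$, and at least $1/(rd)$ if $s=0$. Hence
\begin{equation}\label{eq:polya}
\pi(I\setminus J)\le d^{|J|}\,r^{\lab(J)}\,\pi(I)\qquad\text{for all }J\subseteq I.
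\end{equation}
The loss $r^{\lab(J)}$ is exactly what Lemma~\ref{lm:moment} saves.

Let $\delta=\E f\,\E g$. Multiply the bracket in \eqref{eq:formula} by $fg$ and take expectations. Expand according to the set $J$ of rows that contribute their $\mu$-term. The term $J=\emptyset$ is at least $\frac34\pi(I)\delta$. For $J\ne\emptyset$, fix $\lambda$ and insert \eqref{eq:F}. Apply Lemma~\ref{lm:moment} to $f,g$ and to each pair $f\chi_S$, $gF_S/\sup|F_S|$. By \eqref{eq:polya} and $\gamma=rd^5$, the term of $J$ has absolute value at most
\[
\tfrac54\,\pi(I\setminus J)\,\gamma^{-|J|}d^{5|J|/2}r^{|J|-\lab(J)}\,\delta^{1-1/d^2}\le\tfrac54\,\pi(I)\,d^{-3|J|/2}\,\delta^{1-1/d^2}.
\]
Since $\sum_{J\ne\emptyset}d^{-3|J|/2}\le(1+d^{-3/2})^d-1\le1/5$, we obtain
\[
\E[fgP_{Z,U}(\Gamma')]\ge2^{-|I|}\beta\,\pi(I)\big(\tfrac34\delta-\tfrac14\delta^{1-1/d^2}\big).
\]
This is nonnegative if $\delta\ge2^{-d^2}$, and at least $-2^{-d^2}$ otherwise. This proves \eqref{eq:source}.
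\end{proof}

\subsection{From signed measures to formulations}

Let $\G$ be the elementary abelian $2$-group of order $q=4r$. We identify $\{0,\pm\ve_1,\dots,\pm\ve_r\}$ with a subset of $\G$. In \eqref{eq:calE}, the other elements are read as the zero vector, and $P_{Z,U}$ gives them no weight. Fix an integer $\kappa=k^{O(1)}$ that exceeds $\nu q$, $2rk$ and all values of $\mathcal E_{Z,U}$, and let $B=\kappa^{100}$. For a \emph{table} $T:V\times[B]\to\G$ and \emph{pointers} $s\in[B]^V$, let $T[s]\in\G^V$ be the assignment $v\mapsto T(v,s_v)$.

We need two lemmas. The first is proved in Appendix~\ref{app:lift} and the second in Appendix~\ref{app:add}.

\begin{lemma}[Lifting]\label{lm:lift}
Let $P_{Z,U}$ be signed measures on $\G^V$ with
\[
|P_{Z,U}(\Gamma)|\le\kappa^d\qquad\text{and}\qquad\E[f(Z)g(U)P_{Z,U}(\Gamma)]\ge-B^{-3d}
\]
for all $d$-cylinders $\Gamma$ and all $f,g$ with values in $[0,1]$, where $(Z,U)$ is uniform on $\mathcal Z\times\mathcal U$. Let each $S_{Z,U}:\G^V\to[0,\kappa]$ be a sum of functions of at most $d$ variables, with $\int S_{Z,U}\,dP_{Z,U}\le-1$. Then the matrix with rows $(Z,T)$, columns $(U,s)$ and entries $S_{Z,U}(T[s])$ has nonnegative rank at least $2^d$.
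\end{lemma}

\begin{lemma}[Factorization]\label{lm:factor}
Let $Q$ have a formulation of size $R$ and width $D$. Take finitely many points $\vx_\beta\in Q$ and finitely many affine functions $h_\alpha$ that are nonnegative on $Q$, with $h_\alpha(\vx_\beta)\le\kappa$. Then the matrix $(h_\alpha(\vx_\beta)+1)$ has nonnegative rank at most $(R+1)\big((D+1)(R+1)\kappa+2\big)^{D+1}$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{th:lower}]
\emph{The instance.} The $n$ parameters are the visible variables, with $z_1,\dots,z_k$ first, and $B$ copies of each hidden variable. Experiments are linear forms in the parameters. For each form $y_i$, $r\xi$ and $M\nu\,\ell_e$ in \eqref{eq:calE}, we include one experiment for every choice of copies of its hidden variables. If the form depends on an entry of $U$, we do this for both signs. We also include the \emph{prior experiment} $\theta/n$ for every parameter $\theta$. As each form has at most four hidden variables, $m=k^{O(1)}$. At the end we multiply $A$ by $n$ to make it integral, which only rescales $\tau$.

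The binary design $\vx(U,s)$ selects all prior experiments. For each form, it also selects the version with the sign given by $U$ and the copies given by $s$. All of these designs have the same size $N<m$. By \eqref{eq:estimator} and Lemma~\ref{lm:GM}, for $K=K_0$,
\[
C(\vx(U,s))^{-1}\preccurlyeq\frac{\gamma^2}{M^2}\Big(U\T U+\frac{10Mr}{k}I\Big)+\frac{\nu}{(M\nu)^2}I\preccurlyeq\frac{2\gamma^2}MI .
\]

For $Z\in\mathcal Z$ and a table $T$, define $\Theta\in\R^{n\times r}$ as follows. The row of a visible variable is its value under $Z$, and the row of copy $b$ of $v\in V$ is the vector represented by $T(v,b)$. Write $E_{Z,T}=E_\Theta$. Then $K_0\T\Theta=Z$ and
\begin{equation}\label{eq:slack}
E_{Z,T}(\vx(U,s))=\mathcal E_{Z,U}(T[s])+\delta_{Z,T},
\end{equation}
where $\delta_{Z,T}\in[0,1]$ is the contribution of the prior experiments.

To cover $K=I_n$ as well, multiply all but the first $k$ columns of $A$ by $n^2M$, and divide the corresponding rows of $\Theta$ by $n^2M$. This changes neither the energies nor the information matrix $C$ for $K_0$. Because of the prior experiments, the last $n-k$ diagonal entries of $X(\vx(U,s))^{-1}$ are now at most $(nM)^{-2}$. Write this inverse as $HH\T$ and split the rows of $H$ into $H_1,H_2$ after row $k$. Its eigenvalues are those of $H_1\T H_1+H_2\T H_2$. So its Schatten $p$-norm is at most that of $H_1H_1\T=C^{-1}$ plus $\Tr H_2H_2\T$. For both choices of $K$, we get
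\[
\psi_p(\vx(U,s))\le\tau:=3\gamma^2k^{1/p}/M .
\]

The criterion for $I_n$ is never smaller than that for $K_0$, since $C^{-1}$ is a principal submatrix of $X^{-1}$. Let $t>0$ and suppose that $E_{Z,T}(\vx)\le5Mt$. For both choices of $K$, Lemma~\ref{lm:energy} gives
\begin{equation}\label{eq:gap}
\psi_p(\vx)\ge\frac{kr^{1+1/p}}{10Mt}=\frac{r^{1-1/p}}{60d^{10}}\cdot\frac{2\tau}t>\rho\,\frac{2\tau}t .
\end{equation}

\emph{Part (a).} We only use that $Q$ contains all $\vx(U,s)$. Suppose that every $E_{Z,T}-4M$ is nonnegative on $Q\cap\mathcal P(N,1)$. This set has a formulation with $2m$ additional constraints. Apply Lemma~\ref{lm:factor} to it, and add the nonnegative rank-one matrix $(1-\delta_{Z,T})$. By \eqref{eq:slack}, the result is the matrix of
\[
S_{Z,U}=\mathcal E_{Z,U}-4M+2 .
\]
Hence $S_{Z,U}$ takes values in $[0,\kappa]$, and its matrix has nonnegative rank $2^{O(k^{2\eta/25})}$.

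On the other hand, $\int S_{Z,U}\,dP_{Z,U}\le-1$ by (P1). Properties (P2) and (P3) give the other hypotheses of Lemma~\ref{lm:lift}, because $d/\log\kappa\to\infty$. The nonnegative rank is therefore at least $2^d$. This is a contradiction, since $d\ge k^{\eta/11}/2$ and $1/11>2/25$. So some point of $Q\cap\mathcal P(N,1)$ has $E_{Z,T}<4M$ for some $(Z,T)$. Now use \eqref{eq:gap} with $t=1$.

\emph{Part (b).} Choose an integer $\Lambda=k^{O(1)}$ with $\Lambda\ge E_{Z,T}(\one)$ for all $(Z,T)$, and let $u=4m\Lambda$. The set $Q/u$ contains all $\vx(U,s)$. By the argument above, there are $\bar\vx\in Q\cap\mathcal P(uN,u)$ and $(Z,T)$ with $E_{Z,T}(\bar\vx)<4Mu$.

Fix one design $\vx^0=\vx(U,s)$, and put
\[
\mathbf c=\tfrac{3u}4\vx^0+\Lambda N\one,\qquad\mathcal B=\Big\{\vx\,\Big|\,\|\vx-\mathbf c\|_\infty\le\Lambda,\ \sum_ix_i=uN\Big\}.
\]
The polytope $\mathcal B$ has integer vertices. Its points satisfy $\frac{3u}4\vx^0\le\vx\le u\one$, so they have $\psi_p\le\tau'$. By convexity, $\mathcal B\subseteq Q\cap\mathcal P(uN,u)$.

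Round the coordinates of $\vx'=(1-1/\Lambda)\bar\vx+\mathbf c/\Lambda$ up or down, preserving their sum, and call the result $\vx$. Then
\[
\vx=(1-1/\Lambda)\bar\vx+\mathbf b/\Lambda\qquad\text{with}\qquad\mathbf b=\mathbf c+\Lambda(\vx-\vx')\in\mathcal B.
\]
Thus $\vx\in Q\cap\mathcal P(uN,u)$ and $E_{Z,T}(\vx)\le4Mu+u\le5Mu$. Moreover $\vx\ge\one$, so $X(\vx)\succ0$. Inequality \eqref{eq:gap} with $t=u$ completes the proof.
\end{proof}

\begin{remark}
The proof is unchanged if the $n$ prior experiments have lower bound one. Theorem~\ref{th:lower} thus also holds for the Fusion Problem of Hendrych et al.\ (2023), in which all information matrices are positive definite.
\end{remark}

\begin{corollary}\label{cor:threshold}
Let $K=I$ and $p\in(-1,\infty]$. The criterion $\psi_p$ has constant-factor approximations with second-order cone formulations of size polynomial in $m$, for all $A$, if and only if $p\le1$. For each $p>1$ there is $c>0$ such that, for an infinite family of matrices $A$, no $m^c$-approximation has a formulation of size at most $2^{m^c}$ and width at most $m^c$.
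\end{corollary}
\begin{proof}
For $p\le1$, use Theorem~\ref{th:easy}. For $p>1$, apply Theorem~\ref{th:lower}(a) with $\eta=(1-1/p)/4$ to $Q/\tau$, and use $k\le m\le k^{c_0}$.
\end{proof}

Table~\ref{tab:summary} summarizes the resulting classification.

\begin{table}[ht]
\centering
\begin{tabular}{lcl}
\toprule
Criterion & Factor in polynomial size & Source\\
\midrule
D ($p=0$) and A ($p=1$) & exact & Sagnol and Harman (2015)\\
$-1<p<1$ & $1+\epsilon$ & Theorem~\ref{th:easy}\\
$1<p<\infty$ & $k^{(1-1/p)/2\pm o(1)}$ & Theorems~\ref{th:upper} and~\ref{th:lower}\\
E ($p=\infty$) & $k^{1/2\pm o(1)}$ & Theorems~\ref{th:upper} and~\ref{th:lower}\\
\bottomrule
\end{tabular}
\caption{Worst-case accuracy of second-order cone formulations for $k$ parameters of interest.}
\label{tab:summary}
\end{table}

\section{Conclusion}

The second-order cone approach to the OEDP extends, with arbitrary accuracy, to all criteria with $-1<p\le1$. For every $p>1$ it fails in the worst case, and so does every other model built from low-dimensional convex constraints. A compact and accurate relaxation must then use a large cone or keep the criterion in the objective, as Frank-Wolfe branch-and-bound does.

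The lower bound has three limits. For binary designs, or for models with additional integer variables, it concerns the strength of the continuous relaxation. It concerns descriptions of a whole sublevel set, and does not bound the number of cuts generated while solving a single instance. Finally, the exponent is tight in the number $k$ of parameters of interest. For $K=I$, we only know that the best factor lies between $n^{\Omega(1-1/p)}$ and $O_p(n^{(1-1/p)/2})$.

\section*{References}
{\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Ahmadi, A.~A. and Majumdar, A. DSOS and SDSOS optimization: more tractable alternatives to sum of squares and semidefinite optimization. \emph{SIAM J. Appl. Algebra Geom.}, 2019.

Bansal, N. and Xu, Y. Hardness of A/E-design under partition constraints. arXiv:2608.05468, 2026.

Ben-Tal, A. and Nemirovski, A. On polyhedral approximations of the second-order cone. \emph{Math. Oper. Res.}, 2001.

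Braun, G., Fiorini, S., Pokutta, S., and Steurer, D. Approximation limits of linear programs (beyond hierarchies). \emph{Math. Oper. Res.}, 2015.

Chan, S.~O., Lee, J.~R., Raghavendra, P., and Steurer, D. Approximate constraint satisfaction requires large LP relaxations. \emph{J. ACM}, 2016.

Coey, C., Kapelevich, L., and Vielma, J.~P. Conic optimization with spectral functions on Euclidean Jordan algebras. \emph{Math. Oper. Res.}, 2023.

Fawzi, H. On representing the positive semidefinite cone using the second-order cone. \emph{Math. Program.}, 2019.

Fawzi, H. On polyhedral approximations of the positive semidefinite cone. \emph{Math. Oper. Res.}, 2021.

Fawzi, H., Saunderson, J., and Parrilo, P.~A. Semidefinite approximations of the matrix logarithm. \emph{Found. Comput. Math.}, 2019.

G\"o\"os, M., Lovett, S., Meka, R., Watson, T., and Zuckerman, D. Rectangles are nonnegative juntas. \emph{SIAM J. Comput.}, 2016.

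G\"o\"os, M., Pitassi, T., and Watson, T. Query-to-communication lifting for BPP. In \emph{FOCS}, 2017.

Gouveia, J., Parrilo, P.~A., and Thomas, R.~R. Lifts of convex sets and cone factorizations. \emph{Math. Oper. Res.}, 2013.

Grigoriev, D. Complexity of Positivstellensatz proofs for the knapsack. \emph{Comput. Complexity}, 2001.

Harman, R. and Rosa, S. Mixed-integer linear programming for computing optimal experimental designs. \emph{J. Statist. Plann. Inference}, 2025.

Hendrych, D., Besan\c con, M., and Pokutta, S. Solving the optimal experiment design problem with mixed-integer convex methods. arXiv:2312.11200, 2023.

Hendrych, D., Besan\c con, M., and Pokutta, S. Discrete eigenvalue optimization from entropic smoothing and first-order methods. arXiv:2608.27024, 2026.

Ishai, Y., Sahai, A., and Wagner, D. Private circuits: securing hardware against probing attacks. In \emph{CRYPTO}, 2003.

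Klartag, B. and Regev, O. Quantum one-way communication can be exponentially stronger than classical communication. In \emph{STOC}, 2011.

Kothari, P.~K., Meka, R., and Raghavendra, P. Approximating rectangles by juntas and weakly-exponential lower bounds for LP relaxations of CSPs. In \emph{STOC}, 2017.

O'Donnell, R. \emph{Analysis of Boolean Functions}. Cambridge University Press, 2014.

Pukelsheim, F. \emph{Optimal Design of Experiments}. SIAM, 2006.

Sagnol, G. Computing optimal designs of multiresponse experiments reduces to second-order cone programming. \emph{J. Statist. Plann. Inference}, 2011.

Sagnol, G. On the semidefinite representation of real functions applied to symmetric matrices. \emph{Linear Algebra Appl.}, 2013.

Sagnol, G. and Harman, R. Computing exact D-optimal designs by mixed integer second-order cone programming. \emph{Ann. Statist.}, 43(5):2198--2224, 2015.

Song, D. and Parrilo, P.~A. On approximations of the PSD cone by a polynomial number of smaller-sized PSD cones. arXiv:2105.02080, 2021.

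Vershynin, R. Introduction to the non-asymptotic analysis of random matrices. In \emph{Compressed Sensing}. Cambridge University Press, 2012.

Yannakakis, M. Expressing combinatorial optimization problems by linear programs. \emph{J. Comput. System Sci.}, 1991.
\par}

\appendix

\section{Additional proofs}\label{app:add}

Both arguments in this appendix use standard techniques.

\subsection{Rational approximation of powers}

\begin{lemma}\label{lm:quad}
For $a\in(0,1)$ and $\delta\in(0,1/2)$, there are $O_a(\log^2(1/\delta))$ pairs $c_j,s_j>0$ such that $|\sum_jc_j/(\lambda+s_j)-\lambda^{-a}|\le\delta$ for all $\lambda\ge1/2$.
\end{lemma}
\begin{proof}
The function $\phi(y)=e^{(1-a)y}/(\lambda+e^y)$ has Fourier transform
\[
\int\phi(y)e^{-\mathrm i\zeta y}\,dy=\frac{\pi\lambda^{-a-\mathrm i\zeta}}{\sin(\pi(a+\mathrm i\zeta))},
\]
and $|\sin(\pi(a+\mathrm i\zeta))|\ge\sinh(\pi|\zeta|)$. For $0<h\le1$, Poisson summation therefore gives
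\[
\frac{h\sin\pi a}\pi\sum_{j\in\Z}\phi(jh)=\lambda^{-a}\big(1+O(e^{-2\pi^2/h})\big).
\]
Take $1/h=O(\log(1/\delta))$. Since $\phi(y)\le\min\{2e^{(1-a)y},e^{-ay}\}$, it suffices to keep the terms with $|jh|=O_a(\log(1/\delta))$.
\end{proof}

\subsection{Factorization for formulations of small width}

\begin{proof}[Proof of Lemma~\ref{lm:factor}]
Choose auxiliary variables $\mathbf y_\beta$ for each $\vx_\beta$. Replace each $\mathcal C_t$ by the convex hull of the points $L_t(\vx_\beta,\mathbf y_\beta)$. The lifted set becomes a nonempty polyhedron on which every $h_\alpha$ is still nonnegative. By Farkas' lemma, $h_\alpha$ agrees on $\mathcal L$ with a nonnegative constant plus $\sum_th_{\alpha t}\circ L_t$, where $h_{\alpha t}$ is affine and nonnegative on the new $\mathcal C_t$. So the matrix $(h_\alpha(\vx_\beta))$ is a sum of $R+1$ matrices with entries in $[0,\kappa]$ and rank at most $D+1$.

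Let $G$ be one of them. Choose rows of $G$ that form a basis of its row space of maximal volume. By Cramer's rule, every row is a combination of these with coefficients in $[-1,1]$. Hence $G_{\alpha\beta}=\langle\mathbf a_\alpha,\mathbf b_\beta\rangle$ with $\mathbf a_\alpha\in[-1,1]^{D+1}$ and $\mathbf b_\beta\in[0,\kappa]^{D+1}$.

Take a grid of mesh $1/((D+1)(R+1))$, and write each $\mathbf b_\beta$ as a convex combination of the corners of its cell. Every such corner $\mathbf g$ satisfies $\langle\mathbf a_\alpha,\mathbf g\rangle+1/(R+1)\ge0$ for all $\alpha$. This gives a nonnegative factorization of $(G_{\alpha\beta}+1/(R+1))$ with at most $((D+1)(R+1)\kappa+2)^{D+1}$ terms. Summing over the $R+1$ matrices proves the lemma.
\end{proof}

\section{Lifting with inputs outside the gadget}\label{app:lift}

We adapt the rectangle decompositions of G\"o\"os et al.\ (2016, 2017) and Kothari et al.\ (2017). The additional requirement is that every term must remain a product of a nonnegative function of $Z$ and a nonnegative function of $U$.

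\begin{proof}[Proof of Lemma~\ref{lm:lift}]
The characters of $\G^V$ take values in $\{\pm1\}$. The \emph{support} of a character is the set of variables on which it depends. At most $\kappa^j$ characters have support of size at most $j$. For a family $h=(h_{Z,U})$ of functions on $\G^V$, let $h^{\le d}$ keep the Fourier terms with support of size at most $d$, and put
\[
\Phi(h)=\E_{Z,U}\int h^{\le d}_{Z,U}\,dP_{Z,U}.
\]
Each of these characters is a signed sum of at most $\kappa^d$ indicators of $d$-cylinders. Hence $|\Phi(h)|\le\kappa^{3d}\|h\|_\infty$.

We claim that for all functions $a(Z,T)$ and $b(U,s)$ with values in $[0,1]$,
\begin{equation}\label{eq:rect}
h_{Z,U}(\omega)=\E_{T,s}\big[a(Z,T)b(U,s)\mid T[s]=\omega\big]\qquad\text{satisfies}\qquad\Phi(h)\ge-4\kappa^{-2d},
\end{equation}
where $T$ and $s$ are uniform. This implies the lemma. Indeed, each term of a nonnegative factorization is bounded by $\kappa$, so it has the form $\kappa ab$. With $R$ terms, we get $-1\ge\Phi(S)\ge-4R\kappa^{1-2d}$, and so $R\ge2^d$.

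\emph{Decomposing $b$.} Fix $U$, and start with $b'=b(U,\cdot)$. While $\E b'>B^{-d/20}$, choose an inclusion-maximal $I\subseteq V$ for which some $\alpha\in[B]^I$ satisfies
\[
\E[b'\,\one\{s_I=\alpha\}]\ge B^{-0.9|I|}\,\E b'.
\]
Remove the piece $b_{I,\alpha}=b'\,\one\{s_I=\alpha\}$ from $b'$. The left-hand side is at most $B^{-|I|}$, so $|I|<d/2$. No pair $(I,\alpha)$ is chosen twice, and unused pairs get the zero function. Given $T[s]=\omega$, the pointers are still uniform. The final remainder therefore contributes at most $B^{-d/20}$ to $h$.

Fix $(I,\alpha)$ and write $g(U)=\E_sb_{I,\alpha}$. For $J\subseteq V\setminus I$ and $\beta\in[B]^J$, maximality gives
\begin{equation}\label{eq:spread}
g_\beta(U):=\E_s[b_{I,\alpha}\,\one\{s_J=\beta\}]\le B^{-0.9|J|}g(U).
\end{equation}

\emph{Expanding $a$.} Fix also $\omega_I\in\G^I$. Let $a'$ be $a$ with the entries $T(v,\alpha_v)$, $v\in I$, set to $\omega_v$, and let $f(Z)=\E_Ta'$. For a character $\chi=\prod_v\chi_v$ with support $J\subseteq V\setminus I$ and for $\beta\in[B]^J$, put
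\[
f_{\chi,\beta}(Z)=\E_T\Big[a'\prod_{v\in J}\chi_v(T(v,\beta_v))\Big].
\]
By Fourier inversion, the contribution of $b_{I,\alpha}$ to $h$, on the assignments $\omega$ that extend $\omega_I$, is
\begin{equation}\label{eq:expand}
fg+\sum_{\chi\ne1}\sum_\beta\chi(\omega)\,f_{\chi,\beta}\,g_\beta .
\end{equation}
For fixed $\chi$, the products defining $f_{\chi,\beta}$ are distinct monomials of degree $|J|$ in independent uniform signs. Bessel's inequality gives $\sum_\beta|f_{\chi,\beta}|\le B^{|J|/2}\sqrt f$. By \eqref{eq:spread}, the terms with $|J|=j$ then sum to at most $B^{-0.3j}\sqrt f\,g$ in absolute value.

Discard the terms with $|J|>d/2$. For those $Z$ with $f(Z)<B^{-d}$, discard all terms. For each $U$, the values $g(U)$ of the pieces sum to at most one. Together with the remainder of $b$, we have thus changed $h$ by at most $3B^{-d/20}=3\kappa^{-5d}$ at every point. This changes $\Phi(h)$ by at most $3\kappa^{-2d}$.

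\emph{The remaining terms.} Let $f(Z)\ge B^{-d}$ and $t=d\log_2B$. Apply \eqref{eq:level} to the conditional expectation of $a'$ given the signs above. This gives $\sum_\beta|f_{\chi,\beta}|\le2(tB)^{|J|/2}f$, and hence
\[
\sum_{\chi\ne1,\,\beta}B^{-0.9|J|}|f_{\chi,\beta}|\le2f\sum_{j\ge1}\big(\kappa\sqrt t\,B^{-0.4}\big)^j\le f .
\]
The retained part of \eqref{eq:expand} equals
\[
\Big(f-\sum B^{-0.9|J|}|f_{\chi,\beta}|\Big)g+\sum\big(|f_{\chi,\beta}|+\chi(\omega)f_{\chi,\beta}\big)g_\beta+\sum|f_{\chi,\beta}|\big(B^{-0.9|J|}g-g_\beta\big),
\]
where the sums run over the pairs $(\chi,\beta)$ with $1\le|J|\le d/2$. Every factor is nonnegative.

Split the middle sum according to $\omega_J$, and sum over all $(I,\alpha,\omega_I)$. This writes the retained part of $h$ as a sum of at most
\[
3(2\kappa B)^{d/2}(2\kappa^2B)^{d/2}\le B^{2d}
\]
functions $f'(Z)g'(U)\one_\Gamma(\omega)$, where $f',g'$ take values in $[0,1]$ and $\Gamma$ is a $d$-cylinder. By hypothesis, $\Phi$ is at least $-B^{-3d}$ on each of them. Therefore $\Phi(h)\ge-B^{-d}-3\kappa^{-2d}\ge-4\kappa^{-2d}$, which is \eqref{eq:rect}.
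\end{proof}

\end{document}
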